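# Lower Bounds for a Distributed Quasi-Newton Algorithm on Dual Support Vector Machines with Few Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed proximal LBFGS method (DPLBFGS) of Lee, Lim, and Wright uses global curvature information to solve dual empirical risk minimization problems. For a linear support vector machine with $d$ features, the Hessian it must learn has rank at most $d$. One may therefore hope that its number of communication rounds does not grow with the number $n$ of examples. We show that this fails on random data, for every $d\ge1$ and every memory size.

Consider the hinge loss with a fixed regularization parameter and a whitened i.i.d. sample. Suppose that the features have bounded support and bounded density, and that the least-squares classifier is nonzero with predictions bounded in magnitude by a constant below $1/2$. Started from zero with a scalar matrix, and given exact subproblem solutions, DPLBFGS needs $\Omega(\sqrt n)$ rounds to reach a certain constant relative error in the dual objective, with probability tending to one. The constant is $20\%$ in an explicit example. The order $\sqrt n$ is attained when the memory is unlimited and no pair is discarded. On the same data, with a fixed number of machines, one exact block-diagonal step has vanishing relative error.

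For the squared-hinge loss, we construct one-feature instances on which, after a well-scaled first step, reducing the error by a factor of three takes $n/20$ rounds. This bound concerns polynomially small errors, but it allows any number of inner SpaRSA iterations.

## 1 Introduction

We consider the dual of the linear support vector machine (SVM),
$$
\min_{\alpha\in\mathcal B}\quad D(\alpha):=\frac12\|Z\alpha\|^2+\frac\sigma2\|\alpha\|^2-\mathbf 1^\top\alpha. \tag{1}
$$
The $i$th column of $Z\in\mathbb R^{d\times n}$ is $z_i=\ell_ix_i$, where $x_i$ is a feature vector and $\ell_i\in\{-1,1\}$ is its label. Given $C>0$, the hinge loss corresponds to $\sigma=0$ and $\mathcal B=[0,C]^n$. The squared-hinge loss corresponds to $\sigma=1/(2C)$ and $\mathcal B=\mathbb R^n_+$. The columns of $Z$ are divided among $K$ machines.

Most distributed solvers for (1) use only the diagonal blocks of $A:=Z^\top Z$ (Yang, 2013; Lee and Chang, 2020). Lee, Lim, and Wright (2019) instead approximate all of $A$ by LBFGS and keep the remaining terms exactly in the subproblem. Their method, DPLBFGS, does not depend on how the data are partitioned, apart from an optional block-diagonal start. In their experiments it reaches high accuracy much sooner than block-diagonal methods.

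Their guarantees, however, are those of a first-order method. For the hinge loss, features of unit scale, and constant relative error, they give at best $O(Cn)$ rounds. There appears to be much room for improvement when $d\ll n$. The matrix $A$ has rank at most $d$, and for $d=1$ a single secant pair determines it. The usual oracle lower bounds are no obstacle, because they need a Hessian whose rank grows with the number of rounds.

We show that the guarantee can be improved at most to its square root, even for random data with one feature. The reason is as follows.

Until a dual variable meets a bound, it is an affine function of its example, with coefficients common to all such variables. Sending a fraction $\phi$ of the variables to their bounds creates a kink, at squared distance about $C^2n\phi^3$ from these affine vectors. In that new direction the LBFGS matrix still equals its seed $nI$, although $A$ has no curvature there. The step must therefore be paid for by a decrease of about $C^2n^2\phi^3$ in the objective. The total available decrease is at most $Cn$, so $\sum_t\phi_t^3\lesssim1/(Cn)$. Reaching $\sum_t\phi_t\gtrsim1$ then takes about $\sqrt{Cn}$ rounds.

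### 1.1 Contributions

- For the hinge loss under Assumption 1, DPLBFGS with exact subproblem solutions, started from zero with a scalar matrix, needs $\Omega(\min\{\sqrt{Cn},\,n/\log n\})$ rounds to pass an explicit suboptimal level (Theorem 5). This holds for every memory size, and for backtracking, trust-region, and exact line search steps.
- The order $\sqrt{Cn}$ is attained with unlimited memory and no safeguard (Proposition 6). For fixed $K$, one exact block-diagonal step already has relative error $o(1)$ (Proposition 7). At moderate accuracy, global curvature can thus lose to local curvature by an unbounded factor.
- For the squared-hinge loss and a well-scaled first step, we give one-feature instances that need $\Omega(n)$ rounds at polynomially small errors (Theorem 8). The bound covers other update formulas and inexact solves by SpaRSA. A two-feature version covers the block-diagonal start with one example per machine (Corollary 9).

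All lower bounds concern the dual objective, and hence also the duality gap. They are bounds for these algorithms, not for arbitrary protocols.

### 1.2 Organization

Section 2 describes the algorithm and its invariant subspaces. Section 3 analyzes random data, and Section 4 treats the squared-hinge problem. Related works and conclusions are in Sections 5 and 6. All proofs are in Appendix A.

### 1.3 Notation and Assumptions

We write $\|p\|_H^2=p^\top Hp$ and $[n]=\{1,\dots,n\}$. The optimal value of (1) is $D^*$. For $U\subseteq[n]$, let
$$
E_U:=\{h\in\mathbb R^n:\ \text{there are } w_0\in\mathbb R,\ w\in\mathbb R^d \text{ with } h_i=w_0+w^\top z_i \text{ for all } i\in U\}.
$$
This subspace grows as $U$ shrinks. It always contains $\mathbf 1$ and the range of $A$.

We call the data *whitened* if $ZZ^\top=LI$ for some $L>0$. Then $A$ has only the eigenvalues $0$ and $L$. Data with one nonzero feature are always whitened. Section 3 uses the following model.

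**Assumption 1.** *The examples are i.i.d. copies of $(x,\ell)$, where $x\in\mathbb R^d$ has bounded support, a bounded density, and $\mathbb E\,xx^\top=I$. With $z=\ell x$, the least-squares classifier $\bar w:=\mathbb E z$ satisfies*
$$
\bar w\ne0,\qquad \operatorname{ess\,sup}|\bar w^\top z|<1/2.
$$
*Before training, all examples are multiplied by $(\frac1n\sum_ix_ix_i^\top)^{-1/2}$, so that $ZZ^\top=nI$.*

## 2 Algorithm

DPLBFGS starts from $\alpha^0=0$ and $H_0=a_0I$ with $a_0>0$. At iteration $t$, it obtains a trial point $\beta^t$ by minimizing
$$
M_t(\beta):=D(\beta)+\tfrac12(\beta-\alpha^t)^\top(H_t-A)(\beta-\alpha^t)
$$
over $\mathcal B$. Up to a constant, this is the subproblem of Lee et al. (2019). We assume exact minimization unless stated otherwise.

With $p_t=\beta^t-\alpha^t$ and $\sigma_1\in(0,1/2]$, the next iterate $\alpha^{t+1}=\alpha^t+\lambda_tp_t$ is chosen by one of three rules.

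- *Backtracking* reduces $\lambda$ from $1$ until $D(\alpha^t+\lambda p_t)-D(\alpha^t)\le\sigma_1\lambda\big(D(\beta^t)-D(\alpha^t)-\frac12\|p_t\|_A^2\big)$.
- The *trust-region* rule takes $\lambda=1$ and scales $H_t$ up until $D(\beta^t)-D(\alpha^t)\le\sigma_1(M_t(\beta^t)-D(\alpha^t))$.
- *Exact line search* minimizes $D$ over the feasible part of the ray.

Each iteration costs at least one round of communication.

Let $s_t=\alpha^{t+1}-\alpha^t$ and $y_t=As_t$. A nonzero step is stored if it passes the safeguard $s_t^\top y_t\ge\delta\|s_t\|^2$, where $\delta\in(0,1]$. The matrix $H_t$ is obtained from a seed $\gamma_tI$ by applying
$$
H^+=H-\frac{Hss^\top H}{s^\top Hs}+\frac{yy^\top}{s^\top y}
$$
to the last $m$ stored pairs, oldest first. Here $m\in\{1,2,\dots,\infty\}$, and $\gamma_t=y^\top y/s^\top y$ for the latest stored pair. For whitened data, $A^2=LA$, so $\gamma_t=L$.

We write $\delta=0$ for the variant on whitened data that stores every pair, uses $a_0=\gamma_t=L$, and omits any term with a zero denominator.

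**Lemma 1.**

1. *If the data are whitened and a pair has been stored, then $H_t\succeq A$. Moreover, the range of $H_t-LI$ lies in the span of the stored steps and the range of $A$.*
2. *For any $H_t\succeq A$, an exact trial point satisfies*
$$
D(\alpha^t)-D(\beta^t)\ge\|p_t\|^2_{H_t-A}+\tfrac12\|p_t\|_A^2. \tag{2}
$$
*Backtracking and the trust-region rule then accept $\beta^t$, so all three rules give $D(\alpha^{t+1})\le D(\beta^t)$.*

The next lemma says that an iterate can leave $E_U$ only by meeting a bound, and that the model charges for doing so.

**Lemma 2.** *Suppose that $\alpha^t\in E_U$, that $H_t$ is symmetric, and that the range of $H_t-\gamma I$ lies in $E_U$ for some $\gamma>0$.*

1. *Every minimizer of $M_t$ over $\mathcal B$ is the projection onto $\mathcal B$ of a vector in $E_U$. It therefore lies in $E_{U\setminus J}$, where $J$ is the set of its coordinates that are at a bound.*
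2. *If $H_t\succeq A$, then $\|\beta-\alpha^t\|^2_{H_t-A}\ge\gamma\operatorname{dist}(\beta,E_U)^2$ for every $\beta$.*

## 3 Communication Complexity Analysis on Random Data

This section considers the hinge loss. The charge in Lemma 2 is quadratic in the size of the iterate, so kinks are cheap near zero. We first show that none is created there. Put
$$
\bar z=Z\mathbf 1/n,\qquad\rho=\|\bar z\|,\qquad\mu=Z^\top\bar z.
$$

**Lemma 3.** *Suppose $ZZ^\top=nI$, $\|\mu\|_\infty\le1/2$, and $n\rho^2\ge\max\{1,1/C\}$. Let $t_0\le\infty$ be the first $t\ge1$ with $D(\beta^t)\le-Cn/54$. Then $\alpha^t\in\operatorname{span}\{\mathbf 1,\mu\}$ for all $t\le t_0$.*

Next we bound the number of coordinates that one step can send to a bound. We need thin slabs to contain few examples: for some $\Lambda\ge1$ and $k_0\ge0$,
$$
\#\{i:|h_i|\le r\|h\|/\sqrt n\}\le\Lambda rn+k_0\qquad\text{for all } h\in E_{[n]}\setminus\{0\},\ r\ge0. \tag{3}
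$$

**Lemma 4.** *Assume (3). If $b\in\mathbb R^n$ vanishes on $J\subseteq U$ and $\|b_U\|\ge\nu\sqrt n$ with $\nu>0$, then*
$$
|J|\le4k_0+6\big(\Lambda n\operatorname{dist}(b,E_U)/\nu\big)^{2/3}.
$$

Our main result compares two constants of the distribution:
$$
R^*:=\min_w\mathbb E(1-w^\top z)_+,\qquad R_{\rm ls}:=\frac{1-\|\bar w\|^2}{1+\theta},\qquad\text{where }\theta:=\operatorname{ess\,sup}(-\bar w^\top z).
$$
The first is the limit of $-D^*/(Cn)$. The second is the corresponding limit for the best feasible multiple of the least-squares residual $\mathbf 1-\mu$.

**Theorem 5.** *Under Assumption 1, $R_{\rm ls}<R^*$. For every $\epsilon\in(0,1-R_{\rm ls}/R^*)$ there is $c>0$, depending only on $\epsilon$ and the distribution, with the following property. Let $C=C_n$ satisfy $Cn\to\infty$. With probability tending to one, DPLBFGS with exact subproblem solutions satisfies*
$$
D(\alpha^t)-D^*\ge\epsilon|D^*|\qquad\text{for all } t\le c\min\{\sqrt{Cn},\ n/\log n\},
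$$
*simultaneously for all choices of $m$, $\delta$, $a_0$, and the step rule in Section 2.*

**Example.** Let $x$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let $\Pr(\ell=1\mid x)=\frac12+\frac{x^{(1)}}{5\sqrt3}$, where $x^{(1)}$ is the first feature. Then $u=\ell x^{(1)}/\sqrt3$ has density $(1+0.4u)/2$ on $[-1,1]$, and $\bar w^\top z=0.4u$. Hence $R_{\rm ls}=71/105$.

The function
$$
\mathbb E[u;\,u\le u_0]=\frac{u_0^2-1}4+\frac{u_0^3+1}{15}
$$
has a root $u_0\in(0.775,1)$. The other coordinates of $z$ have conditional mean zero given $u$. Therefore $\mathbb E[z;\,u\le u_0]=0$, and $R^*\ge\Pr(u\le u_0)>0.847$. Theorem 5 thus applies with $\epsilon=0.2$. With $C=1$ and one feature, DPLBFGS needs $\Omega(\sqrt n)$ rounds to come within $20\%$ of the optimum.

The following upper bounds show that the order cannot be raised in a statement covering all memory sizes and safeguards.

**Proposition 6.** *For whitened data, run DPLBFGS with $m=\infty$, $\delta=0$, exact subproblem solutions, and backtracking. Put $\Gamma_t=D(\alpha^t)-D^*$. For all $t\ge1$,*

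1. *$\Gamma_t\le2\sqrt{CL}\,|D^*|/t$ for the hinge loss;*
2. *$\Gamma_{t+1}\le\sqrt{8L/\sigma}\;\Gamma_1/t$ for the squared-hinge loss.*

In the setting of Theorem 5 with $C\le n/\log^2n$, this variant therefore needs $\Theta(\sqrt{Cn})$ rounds. The block-diagonal model behaves very differently.

**Proposition 7.** *Under Assumption 1, let $Cn\to\infty$, and divide the examples evenly among a fixed number $K$ of machines, independently of their values. If $H_0$ is the block-diagonal part of $A$, then an exact first trial point satisfies $(D(\beta^0)-D^*)/|D^*|\to0$ in probability.*

This supports the choice of Lee et al. (2019) to begin with block-diagonal steps. Their experiments use the squared-hinge loss, which we consider next.

## 4 The Squared-Hinge Problem

Let $n\ge100$ and $d=1$. For a small $\eta>0$, set
$$
z_i=1+\eta i,\qquad\sigma=\eta n^2/100,\qquad L=\textstyle\sum_iz_i^2. \tag{4}
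$$
Consider any method with feasible iterates $\alpha^{t+1}=\alpha^t+\lambda_t(\beta^t-\alpha^t)$ and $\alpha^0=0$. We call it *scalar-seeded* if it has three properties.

- The iterate $\alpha^1$ is a multiple of $\mathbf 1$ with $D(\alpha^1)\le D(\mathbf 1/(L+\sigma))$.
- The values $D(\alpha^t)$ are nonincreasing.
- For $t\ge1$, $H_t$ is symmetric, and the range of $H_t-\gamma_tI$ lies in $\operatorname{span}\{Z^\top,s_0,\dots,s_{t-1}\}$ for some $\gamma_t\ge1$.

The first property holds for $H_0=LI$ with a unit step, and for any $H_0=a_0I$ with exact line search.

**Theorem 8.** *Apply a scalar-seeded method to the squared-hinge problem (4), in either of the following settings.*

1. *We have $\eta=10^{-3}n^{-3}$. For all $t\ge1$, $H_t\succeq A$, $\gamma_t\ge n$, the point $\beta^t$ is exact, and $D(\alpha^{t+1})\le D(\beta^t)$.*
2. *We have $\eta=10^{-3}n^{-6}$. For each $t\ge1$, either $H_t\succeq A$ or $H_t\succeq I$. The point $\beta^t$ is exact, or is reached from $\alpha^t$ by finitely many projected gradient steps on $M_t$, of arbitrary lengths, none of which increases $M_t$.*

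*Then*
$$
D(\alpha^t)-D^*\ge\tfrac13\big(D(\alpha^1)-D^*\big)\qquad\text{for }1\le t\le n/20.
$$

In the first setting, $\kappa:=L/\sigma=\Theta(n^2)$. The bound is thus $\Omega(\sqrt\kappa)$, which matches Proposition 6. In both settings the errors involved are of order $\eta n$, while $|D^*|\approx1/2$.

By Lemma 1, the theorem applies to DPLBFGS with such a first step, for every $m$ and $\delta$. It also applies to the SR1 and DFP updates from the seed $LI$, since these preserve $H\succeq A$. An accepted SpaRSA step with parameter $\psi$ is a projected gradient step of length $1/(\psi+\sigma)$ that does not increase $M_t$. The second setting therefore covers any number of SpaRSA iterations.

**Corollary 9.** *For every even $K\ge200$, there is a squared-hinge problem with two features and one example on each of $K$ machines such that the following holds. Start from zero with a block-diagonal step. Then mix exact block-diagonal steps and DPLBFGS steps in any order, using exact line search, $\delta\in(0,1]$, and any number of SpaRSA iterations. Then $D(\alpha^t)-D^*\ge\frac13(D(\alpha^1)-D^*)$ for $1\le t\le K/40$.*

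## 5 Related Works

The guarantees of Lee et al. (2019) rest on Lee and Wright (2019). Like those of Scheinberg and Tang (2016), they use only eigenvalue bounds on $H_t$. They leave open whether secant information can exploit a low-rank Hessian.

Confining iterates to a slowly growing subspace is the classical technique of Nemirovski and Yudin (1983), used for distributed problems by Arjevani and Shamir (2015). Their hard quadratics have a dimension that grows with the number of rounds. The same is true of the quadratic with which Ding et al. (2026) show that their gradient bound for BFGS is sharp. Our Hessian can have rank one. The subspace grows through the constraints, and its growth is limited by the available decrease in the objective.

Kuruzov et al. (2026) construct smooth functions on which subspace methods with short memory fail to accelerate. They also prove fast local convergence when the Hessian is a multiple of the identity plus a low-rank term. Theorem 5 concerns random instances with bounds, and it allows unlimited memory. Asl and Overton (2021) show that the usual seed scaling can make LBFGS fail when it is applied directly to a nonsmooth function. That scaling also causes the slowdown here, although our nonsmooth term is handled exactly.

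Projection methods are attractive because they can change many active constraints at once (Bertsekas, 1982). Nutini et al. (2019) give upper bounds on the time the proximal gradient method needs to identify the active set. Our proofs limit the number of new constraints that a proximal quasi-Newton step can activate. We know of no earlier lower bound for these methods on random data, or with a smooth part of bounded rank.

Our auxiliary results use familiar ideas. Preservation of $H\succeq A$ is standard; see Rodomanov and Nesterov (2022). The potential in Proposition 6 follows the trace argument of Byrd and Nocedal (1989) along the error vector. Proposition 7 is a dual form of the reasoning behind one-shot averaging (Zhang et al., 2013).

## 6 Conclusions

A low-rank dual Hessian does not make DPLBFGS fast. Under Assumption 1, with the hinge loss, fixed $C$, a scalar start, and exact solves, the method needs $\Omega(\sqrt n)$ rounds for constant relative error, whatever its memory. The obstruction is the seed $\gamma_tI$. Indeed, for $d=1$ the seedless model $yy^\top/s^\top y$ equals $A$.

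Our results do not cover much smaller seeds, or moving the term $\frac\sigma2\|\alpha\|^2$ into the part approximated by LBFGS. They do not bound the error of the recovered primal iterate. It also remains open whether Theorem 5 holds without whitening and without the bound on $\bar w^\top z$.

## Appendix A. Proofs

Throughout, $N_t:=H_t-A$.

### A.1 Lemmas 1 and 2

**Proof of Lemma 1.** Since $y=As$, the BFGS update of $H\succeq0$ satisfies
$$
\|u\|^2_{H^+}=\min_\lambda\|u-\lambda s\|_H^2+\|u\|_A^2-\min_\lambda\|u-\lambda s\|_A^2. \tag{5}
$$
This remains true when a term with zero denominator is omitted. Hence $H\succeq A$ implies $H^+\succeq A$, and the seed satisfies $LI\succeq A$. The claim about the range follows by induction from $Hs=Ls+(H-LI)s$.

For part 2, optimality of $\beta^t$ gives $(\nabla D(\beta^t)+N_tp_t)^\top(\alpha-\beta^t)\ge0$ for all $\alpha\in\mathcal B$. Thus
$$
D(\alpha)\ge D(\beta^t)-p_t^\top N_t(\alpha-\beta^t)+\tfrac12\|\alpha-\beta^t\|_A^2. \tag{6}
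$$
Taking $\alpha=\alpha^t$ gives (2). In particular, $\frac12\|p_t\|_A^2\le D(\alpha^t)-D(\beta^t)$, so backtracking accepts $\lambda=1$ when $\sigma_1\le1/2$. The trust-region test holds because $D(\beta^t)\le M_t(\beta^t)\le D(\alpha^t)$. ∎

**Proof of Lemma 2.** For every $\beta$,
$$
\nabla M_t(\beta)-(\gamma+\sigma)\beta=A\alpha^t-\gamma\alpha^t+(H_t-\gamma I)(\beta-\alpha^t)-\mathbf 1\in E_U. \tag{7}
$$
A minimizer $\beta$ is the projection of $\beta-\nabla M_t(\beta)/(\gamma+\sigma)$, which lies in $E_U$ by (7). The projection changes only coordinates that end at a bound. This proves part 1.

The symmetric matrix $N_t-\gamma I$ has range in $E_U$, so it vanishes on $E_U^\perp$. Thus $N_t$ preserves $E_U$ and equals $\gamma I$ on $E_U^\perp$. Part 2 follows from $N_t\succeq0$ and $\alpha^t\in E_U$. ∎

### A.2 Lemma 3

Let $\mathcal P=\operatorname{span}\{\mathbf 1,\mu\}$ and $\tau=\sqrt{1-\rho^2}$. We have
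$$
\|\mu\|^2=\mathbf 1^\top\mu=n\rho^2,\qquad A\mu=A\mathbf 1=n\mu.
$$
In particular, $\rho\le1/2$. Give $\alpha\in\mathcal P$ the coordinates $(\xi,\zeta)$ defined by $n\alpha=\xi\mu/\rho+\zeta(\mathbf 1-\mu)/\tau$. Then
$$
n\|\alpha\|^2=\xi^2+\zeta^2,\qquad\|\alpha\|_A^2=\xi^2,\qquad\mathbf 1^\top\alpha=\rho\xi+\tau\zeta.
$$
Under every step rule, $\alpha^1$ is a positive multiple of $\mathbf 1$. The first pair is stored, because $s_0^\top y_0/\|s_0\|^2=n\rho^2\ge\delta$.

*Step 1: positivity.* We claim that
$$
\alpha\in\mathcal P,\quad D(\alpha)\le-\frac1{2\rho^2}\quad\Longrightarrow\quad0<\alpha_i\le\frac3n\mathbf 1^\top\alpha\ \text{ for all } i. \tag{8}
$$
Put $S=\mathbf 1^\top\alpha$. Then $S\ge\xi^2/2+1/(2\rho^2)\ge|\xi|/\rho$, and $S>0$. Eliminating $\zeta$ gives
$$
n\tau^2\alpha_i=S(1-\mu_i)+(\xi/\rho)(\mu_i-\rho^2).
$$
The right side lies between $S\tau^2$ and $S(1+\rho^2-2\mu_i)$. Both numbers are in $(0,9S/4]$. Since $\tau^2\ge3/4$, (8) follows.

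*Step 2: the matrices.* Suppose the stored steps lie in $\mathcal P$ and have nonzero first coordinate. Then $H_t\succ0$ preserves $\mathcal P$, and on $\mathcal P$ it has the form
$$
\|(\xi,\zeta)\|_{H_t}^2=\xi^2+(\zeta-v\xi)^2/q.
$$
Indeed, the seed $nI$ has $(v,q)=(0,1)$. Consider an update with a step of slope $v'$, meaning the ratio of its second coordinate to its first. By (5), the updated form is
$$
\xi^2+\min_r\Big\{r^2+\frac{(\zeta-v'\xi+(v'-v)r)^2}q\Big\}=\xi^2+\frac{(\zeta-v'\xi)^2}{q+(v'-v)^2}.
$$
So $(v,q)$ becomes $(v',\,q+(v'-v)^2)$.

Let $h^t$ minimize $M_t$ over all of $\mathbb R^n$. If $\alpha^t\in\mathcal P$, then $h^t\in\mathcal P$. With $p=h^t-\alpha^t$, stationarity gives
$$
\xi(h^t)=\rho+\tau v,\qquad\zeta(p)-v\,\xi(p)=\tau q,\qquad\|p\|_{N_t}^2=\tau^2q. \tag{9}
$$

*Step 3: if $\alpha^{j+1}=h^j$ for $1\le j<t$, then $H_t$ has this form with $v^2\le8q$.* First suppose that all pairs so far were stored. Let $v_j$ be the slope of $s_j$, and put $r_0=|v_0|$ and $r_j=|v_j-v_{j-1}|$. The matrix $H_j$ has parameters $(v_{j-1},q_j)$, where
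$$
q_j=1+v_{j-k}^2+\sum_{i=j-k+1}^{j-1}r_i^2,\qquad k=\min\{m,j\}.
$$
By (9),
$$
(v_j-v_{j-1})\,\xi(s_j)=\tau q_j\quad(1\le j<t),\qquad\xi(s_j)=\tau(v_{j-1}-v_{j-2})\quad(2\le j<t).
$$
For $\delta>0$, the slopes are defined because of the safeguard. For $\delta=0$, we have $\alpha^1=\mathbf 1/n$ and $\xi(s_1)=\tau v_0\ne0$, and these identities give $\xi(s_j)\ne0$ by induction. In both cases, $r_jr_{j-1}=q_j$ for $2\le j<t$.

If $\min\{m,t\}\le2$, the formula for $q_t$ gives $v_{t-1}^2\le2q_t$. Otherwise,
$$
q_j\ge r_{j-1}^2+r_{j-2}^2\ge2r_{j-1}r_{j-2}\qquad(2\le j\le t).
$$
Hence $r_j\ge2r_{j-2}$ for $2\le j<t$, and
$$
|v_{t-1}|\le\sum_{j<t}r_j\le2(r_{t-1}+r_{t-2})\le\sqrt{8q_t}.
$$

Now suppose that pair $j\ge1$ is the first one discarded. Then $H_{j+1}=H_j$. By (9), the next step has $\xi=0$, so it is discarded too. Repeating this argument gives $H_t=H_j$, for which the claim is already proved.

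*Step 4: leaving the plane.* Call $b\in\mathcal P$ *good* at iteration $t$ if
$$
M_t(b)\le-\max\{1/(2\rho^2),\ \mathbf 1^\top b/18\}.
$$
Good points form a convex set, and (8) applies to them because $D\le M_t$.

Let $b^1=\mathbf 1/(n\rho^2)$, and let $b^t=\alpha^t$ for $t\ge2$. These points are feasible. Since $N_1s_0=0$, we always have $N_t(b^t-\alpha^t)=0$. The point $b^1$ is good at iteration $1$, because $D(b^1)=-1/(2\rho^2)=-\mathbf 1^\top b^1/2$.

Suppose that $b^t$ is good and the hypothesis of Step 3 holds. By (9),
$$
V:=-M_t(h^t)=-M_t(b^t)+\tfrac12\|h^t-b^t\|_{H_t}^2\ge\frac1{2\rho^2}+\frac{\tau^2q}2.
$$
Using $v^2\le8q$, we obtain
$$
\mathbf 1^\top h^t=\tfrac12(\rho+\tau v)^2+\tfrac12\tau^2q+V\le\rho^2+\tfrac{17}2\tau^2q+V\le18V.
$$
So $h^t$ is good, and hence positive. There are two cases.

- If $h^t$ is infeasible, the segment from $b^t$ to $h^t$ contains a feasible good point $b$ with a coordinate equal to $C$. By (8), $\mathbf 1^\top b\ge Cn/3$. Thus $D(\beta^t)\le M_t(b)\le-Cn/54$, and $t_0\le t$.
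- If $h^t$ is feasible, backtracking and the trust-region rule give $\alpha^{t+1}=h^t$. This point is good at iteration $t+1$, since $M_{t+1}(h^t)=D(h^t)\le M_t(h^t)$.

Induction proves the lemma for these two rules.

With exact line search, $\alpha^1=b^1$. If $h^1$ is infeasible, then $t_0=1$ as above. Otherwise, $v_0=\tau/\rho$ and (9) give $\xi(h^1)=1/\rho=\xi(\alpha^1)$. The search direction is then a positive multiple of $\mathbf 1-\mu$, along which $D$ decreases linearly. So $\alpha^2\in\mathcal P$ has a coordinate equal to $C$. By (8),
$$
D(\alpha^2)=\frac1{2\rho^2}-\mathbf 1^\top\alpha^2\le-\tfrac12\mathbf 1^\top\alpha^2\le-Cn/6,
$$
and $t_0\le2$. ∎

### A.3 Lemma 4

Choose $h\in E_{[n]}$ with $\|(b-h)_U\|=\Delta:=\operatorname{dist}(b,E_U)$. If $\Delta\ge\nu\sqrt n/2$, the claimed bound exceeds $n$. Otherwise $\|h\|\ge\nu\sqrt n/2$.

We may assume $j:=|J|>4k_0$. Since $\|h_J\|\le\Delta$, at least $j/2$ indices satisfy $|h_i|\le\Delta\sqrt{2/j}$. By (3),
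$$
\frac j2\le\frac{2\sqrt2\,\Lambda n\Delta}{\nu\sqrt j}+k_0.
$$
Thus $j^{3/2}\le8\sqrt2\,\Lambda n\Delta/\nu$. The claim follows from $(8\sqrt2)^{2/3}<6$. ∎

### A.4 Theorem 5 and Proposition 7

**Proof of Theorem 5.** Constants in $O(\cdot)$ depend only on the distribution. Terms $o(1)$ tend to zero in probability and do not depend on the parameters of the algorithm.

*Step 1: the two levels.* The vector $z$ has a bounded density and is supported in a ball of some radius $B$. Let
$$
b(z)=\frac{1-\bar w^\top z}{1+\theta}.
$$
Then $0<b<1$ almost surely, $\mathbb E[bz]=0$, and $\mathbb Eb=R_{\rm ls}$. Writing $R(w)=\mathbb E(1-w^\top z)_+$, we get
$$
R(w)-R_{\rm ls}=\mathbb E\big[(1-w^\top z)_+-b\,(1-w^\top z)\big]\ge\mathbb E\big[\min\{b,1-b\}\,|1-w^\top z|\big].
$$
The last expression is a norm of $(1,w)\in\mathbb R^{d+1}$. Hence $R$ is coercive and $R^*>R_{\rm ls}$.

*Step 2: properties of the sample.* The whitening matrix tends to $I$, and $\bar z\to\bar w$. With probability tending to one, the hypotheses of Lemma 3 therefore hold, and $\|z_i\|\le2B$ for all $i$.

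By SVM duality,
$$
-\frac{D^*}{Cn}=\min_w\Big\{\frac{\|w\|^2}{2Cn}+\frac1n\sum_i(1-w^\top z_i)_+\Big\}.
$$
The convex functions in braces converge to $R$ pointwise, and hence uniformly on compact sets. Since $R$ is coercive, their minimizers stay bounded, and
$$
D^*=-Cn(R^*+o(1)). \tag{10}
$$

We now verify (3). Whitening does not change $E_{[n]}$, so we use the original sample. A nonzero vector $h_i=w_0+w^\top z_i$ satisfies $\|h\|/\sqrt n\le|w_0|+B\|w\|$. Consider the slab
$$
S=\{z:|w_0+w^\top z|\le r(|w_0|+B\|w\|)\},\qquad r<1/3.
$$
If $|w_0|>2B\|w\|$, it misses the support. Otherwise its width is at most $6Br$. Thus $\Pr(S)=O(r)$, and this bound is trivial for $r\ge1/3$.

Slabs have finite VC dimension $V$. Let $P_n$ denote the empirical measure. The relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), together with Sauer's lemma, gives the following. With probability at least $1-1/n$, every slab satisfies
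$$
P_n(S)\le\Pr(S)+2\sqrt{P_n(S)\chi},\qquad\chi=\frac{V\log(2n+1)+\log(4n)}n.
$$
This implies $P_n(S)\le2\Pr(S)+4\chi$. So (3) holds with $\Lambda=O(1)$ and $k_0=O(\log n)$.

*Step 3: few coordinates meet a bound.* Let $t_0$ be as in Lemma 3, and put $U_t=[n]$ for $t\le t_0$. For $t\ge t_0$, let $J_t$ be the set of $i\in U_t$ with $\beta_i^t\in\{0,C\}$, and put $U_{t+1}=U_t\setminus J_t$. Lemmas 1–3 and induction give $\alpha^0,\dots,\alpha^t\in E_{U_t}$.

Set $\Delta_t=\operatorname{dist}(\beta^t/C,E_{U_t})$. By (2) and Lemma 2,
$$
nC^2\Delta_t^2\le D(\alpha^t)-D(\alpha^{t+1}).
$$
Since $-Cn\le D(\alpha^t)\le0$, we have $\sum_{t\ge t_0}\Delta_t^2\le1/C$.

For $t\ge t_0$, the vector $b=\beta^t/C$ lies in $[0,1]^n$, and $D(\beta^t)\le-Cn/54$. Hence $\mathbf 1^\top b\ge n/54$ and $\|Zb\|^2\le2n/C=o(n^2)$. It follows that
$$
\|b\|\ge\frac{\sqrt n}{54},\qquad\|\mathbf 1-b\|\ge\frac{\|Z(\mathbf 1-b)\|}{\sqrt n}\ge(\|\bar w\|-o(1))\sqrt n.
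$$
Put $\nu=\|\bar w\|/54$. Since $\|\bar w\|<1/2$, both norms are at least $2\nu\sqrt n$ with probability tending to one.

Fix $\phi\in(0,3\nu^2]$. While $n-|U_t|\le\phi n$, both vectors have norm at least $\nu\sqrt n$ on $U_t$. They have the same distance to $E_{U_t}$, so Lemma 4 gives
$$
|J_t|\le8k_0+12(\Lambda n\Delta_t/\nu)^{2/3}.
$$
If this holds for all $t_0\le t<T$, Hölder's inequality yields
$$
n-|U_T|\le8k_0T+12n\Big(\frac{\Lambda T}{\nu\sqrt{Cn}}\Big)^{2/3}.
$$
By induction, $n-|U_T|\le\phi n$ for all $T\le c\min\{\sqrt{Cn},n/\log n\}$, where $c>0$ depends only on $\phi$ and the distribution.

*Step 4: such iterates are suboptimal.* For such $T$, the vector $b=\alpha^T/C\in[0,1]^n$ agrees on $U_T$ with some
$$
h=\varkappa(\mathbf 1-\mu)+Z^\top w,\qquad\varkappa\in\mathbb R,\ w\in\mathbb R^d.
$$
We have $\|h\|^2=n(\varkappa^2\tau^2+\|w\|^2)$ with $\tau^2=1-\rho^2$. Hence $\|h\|_\infty=O(\|h\|/\sqrt n)$, and
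$$
\|h\|^2\le n+O(\phi)\|h\|^2.
$$
For small $\phi$, this gives $\|h\|_\infty=O(1)$ and $\|b-h\|_1=O(\phi n)$. Also, $D(\alpha^T)\le0$ gives $\|Zb\|=o(n)$. Since $Zh=nw$, we conclude that $\|w\|\le O(\phi)+o(1)$.

Fix a small $\omega>0$, and require $\phi<\frac12\Pr(\bar w^\top z\le-\theta+\omega)$. With probability tending to one, more than $\phi n$ examples satisfy $\mu_i\le-\theta+\omega+o(1)$. One of them is in $U_T$, where $h_i\le1$. Therefore
$$
\varkappa\le\frac1{1+\theta}+O(\omega+\phi)+o(1).
$$
Since $\mathbf 1^\top h/n=\varkappa\tau^2+\bar z^\top w$, we obtain
$$
-\frac{D(\alpha^T)}{Cn}\le\frac{\mathbf 1^\top b}n\le R_{\rm ls}+O(\omega+\phi)+o(1).
$$
Choose $\omega$, and then $\phi$, small enough. Together with (10), this proves the theorem. ∎

**Proof of Proposition 7.** The subproblem separates into the $K$ local dual SVMs. Let $D_k^*$ be their optimal values, and let $w_k=Z_k\beta_k^0$ be their primal solutions. The argument for (10) gives $D_k^*=-C(n/K)(R^*+o(1))$. It also shows that the $w_k$ are bounded with probability tending to one. Hence
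$$
D(\beta^0)=\sum_kD_k^*+\sum_{k<l}w_k^\top w_l=-Cn(R^*+o(1)).
$$
Comparison with (10) completes the proof. ∎

### A.5 Proposition 6

All steps are unit steps, and $H_{t+1}$ is the BFGS update of $H_t$. Fix a solution $\alpha^*$, and set
$$
e_t=\alpha^t-\alpha^*,\qquad W_t=\|e_t\|_{H_t}^2-\tfrac12\|e_t\|_A^2\ge0,\qquad\chi_t=\|s_t\|_{H_t}^2.
$$
We may assume $\Gamma_{t+1}>0$. Substituting $\alpha=\alpha^*$ and $e_{t+1}=e_t+s_t$ in (6) gives
$$
-s_t^\top H_te_t\ge\Gamma_{t+1}+\tfrac12\|e_t\|_A^2+\tfrac12\|s_t\|_A^2+\|s_t\|_{N_t}^2\ge\Gamma_{t+1}+\tfrac12\|e_t\|_A^2+\tfrac12\chi_t.
$$
Thus $\chi_t>0$, and
$$
\frac{(s_t^\top H_te_t)^2}{\chi_t}\ge\frac{\Gamma_{t+1}^2}{\chi_t}+\Gamma_{t+1}+\tfrac12\|e_t\|_A^2.
$$
By (5),
$$
\|e_{t+1}\|_{H_{t+1}}^2\le\|e_t\|_{H_t}^2-\frac{(s_t^\top H_te_t)^2}{\chi_t}+\|e_{t+1}\|_A^2.
$$
Optimality of $\alpha^*$ gives $\frac12\|e_{t+1}\|_A^2\le\Gamma_{t+1}$. Combining these inequalities, we obtain
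$$
W_{t+1}\le W_t-\Gamma_{t+1}^2/\chi_t.
$$
By (2), $\sum_{i\ge j}\chi_i\le2\Gamma_j$. Summing over $t$ iterations from $j$, and using the Cauchy–Schwarz inequality and monotonicity of $\Gamma$, gives
$$
t^2\,\Gamma_{j+t}^2\le2W_j\Gamma_j.
$$

For the hinge loss, take $j=0$. Since $\lambda\alpha^*$ is feasible for $\lambda\in[0,1]$, we have $\|Z\alpha^*\|^2\le\mathbf 1^\top\alpha^*$, and so $\mathbf 1^\top\alpha^*\le2|D^*|$. Thus $W_0\le L\|\alpha^*\|^2\le2LC|D^*|$, while $\Gamma_0=|D^*|$.

For the squared-hinge loss, take $j=1$. By (5), $H_1\preceq2LI$. Strong convexity then gives $W_1\le4L\Gamma_1/\sigma$. ∎

### A.6 Theorem 8 and Corollary 9

**Proof of Theorem 8.** Let $u=(1,\dots,n)^\top$ and $a=Z^\top=\mathbf 1+\eta u$. Define
$$
G(\alpha):=D(\alpha)+\tfrac12=\tfrac12(a^\top\alpha-1)^2+\eta u^\top\alpha+\tfrac\sigma2\|\alpha\|^2.
$$
All three terms are nonnegative on $\mathcal B$. At $\mathbf 1/(L+\sigma)$, they are at most $\frac12(1.01\eta n)^2$, $0.505\eta n$, and $0.005\eta n$. Hence
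$$
G(\alpha^t)\le g:=0.52\eta n\qquad(t\ge1).
$$
Put $\omega=\sqrt{2g}$. Then $\omega\le0.033/n$ in the first setting, and $\omega\le0.033n^{-5/2}$ in the second. The space $E_{[r]}$ consists of the vectors that are affine in $i$ on $[r]$.

*Step 1: a level-set estimate.* Let $r\ge0.9n$, and suppose
$$
\beta\ge0,\qquad G(\beta)\le g,\qquad\operatorname{dist}(\beta,E_{[r]})\le\omega. \tag{11}
$$
Then $u^\top\beta\le0.52n$ and $\mathbf 1^\top\beta\ge1-\omega-g\ge0.999$. Let $h$ be the affine sequence on $[r]$ nearest to $\beta$.

Put $\varphi_i=2(r+1)/3-i$. Then $\varphi_i<0$ for $i>r$, and
$$
\sum_{i\le r}\varphi_i(i-1)=0,\qquad\sum_{i\le r}\varphi_i=\frac{r(r+1)}6.
$$
Therefore
$$
\frac{r(r+1)}6h_1=\sum_{i\le r}\varphi_ih_i\ge\sum_{i\le n}\varphi_i\beta_i-n^{3/2}\omega\ge(0.6\cdot0.999-0.52-0.0033)\,n.
$$
Since $r(r+1)\le1.01n^2$, we conclude that
$$
h_1\ge0.4/n. \tag{12}
$$

In Steps 2 and 3, we assume inductively that $\alpha^0,\dots,\alpha^t\in E_{[r]}$ with $r\ge0.9n$. For $t=1$ this holds with $r=n$.

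*Step 2: the first setting.* Put $\Delta_t=\operatorname{dist}(\beta^t,E_{[r]})$. By (2) and Lemma 2, $n\Delta_t^2\le G(\alpha^t)-G(\alpha^{t+1})$. Hence $\beta^t$ satisfies (11), and the $\Delta_t^2$ sum to at most $g/n=0.52\eta$.

On $[r]$, the vector $\beta^t$ is the positive part of an affine sequence, and $\beta_1^t\ge h_1-\omega>0$. Its zeros in $[r]$ are thus the last $k$ indices for some $k\ge0$, and $\beta^t\in E_{[r-k]}$.

We have $\Delta_t^2\ge\sum_{i=r-k+1}^rh_i^2$. If the slope of $h$ has magnitude at least $h_1/(2n)$, this sum is at least $h_1^2(k^3-k)/(48n^2)$. Otherwise $h_i\ge h_1/2$ throughout, and the same bound holds because $k\le n$. By (12),
$$
6(k-1)\le k^3-k\le300n^4\Delta_t^2.
$$
So $r$ decreases by at most $1+50n^4\Delta_t^2$. Over $n/20$ iterations, the total decrease is at most $n/20+26\eta n^4<0.1n$.

*Step 3: the second setting.* Under (11), we have $h_r\ge-\omega$. Interpolating between $h_1$ and $h_r$ gives
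$$
\beta_i\ge0.4/n^2-2\omega\ge0.3/n^2\qquad(i\le r-1). \tag{13}
$$
We claim that every $\beta\ge0$ with $M_t(\beta)\le M_t(\alpha^t)$ is positive on $[r-1]$.

If $H_t\succeq A$, Lemma 2 gives $G(\beta)+\frac12\operatorname{dist}(\beta,E_{[r]})^2\le g$. So (13) applies to $\beta$.

If $H_t\succeq I$, then $\|\beta-\alpha^t\|\le2\|\nabla G(\alpha^t)\|$. Moreover,
$$
\|\nabla G(\alpha^t)\|\le\sqrt L\,\omega+\eta n^{3/2}+\sqrt\sigma\,\omega\le2\sqrt n\,\omega.
$$
Hence $\|\beta-\alpha^t\|\le0.14/n^2$, and the claim follows from (13) applied to $\alpha^t$.

By Lemma 2, an exact trial point therefore lies in $E_{[r-1]}$. By (7), a gradient step from a point of $E_{[r-1]}$ stays in $E_{[r-1]}$. If its projection has model value at most $M_t(\alpha^t)$, the claim shows that the first $r-1$ coordinates are not clipped. Thus all inner iterates also lie in $E_{[r-1]}$. Each iteration decreases $r$ by at most one.

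*Step 4: the error.* In both settings, for $1\le t\le n/20$ we have $\alpha^t\in E_{[r]}$ with $r\ge0.9n$. A nonnegative affine sequence on $[r]$ is a nonnegative combination of $r-i$ and $i-1$. These sequences have centers of mass $(r+1)/3$ and $2(r+1)/3$. Hence $u^\top\alpha^t\ge0.3n\,\mathbf 1^\top\alpha^t$, and
$$
G(\alpha^t)\ge0.299\eta n.
$$
Spreading unit mass uniformly over the first $\lceil n/10\rceil$ coordinates gives $\min_{\mathcal B}G\le0.111\eta n$. Therefore
$$
D(\alpha^t)-D^*\ge0.188\eta n\ge g/3\ge\tfrac13\big(D(\alpha^1)-D^*\big).\qquad∎
$$

**Proof of Corollary 9.** Take the second instance of Theorem 8 with $n=K/2$. Replace each $z_i$ by the two examples $(z_i,\pm\sqrt{2-z_i^2})$, and replace $\sigma$ by $2\sigma$. The block-diagonal part of the new matrix $A$ is $2I$.

Call a vector symmetric if it has equal entries on each pair of examples. The new matrix $A$, the projection onto the orthant, and LBFGS matrices built from symmetric steps all preserve symmetry. So all iterates are symmetric.

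Identify $\alpha\in\mathbb R^n$ with the symmetric vector whose entries on pair $i$ are $\alpha_i/2$. This identification preserves the objective and maps projected gradient steps to projected gradient steps. As quadratic forms, $2I$ becomes $I$, and the LBFGS seed $2LI$ becomes $LI$. By (5), it also commutes with BFGS updates.

The first step is an exact line search along $\mathbf 1$, and its pair is stored. The method is thus scalar-seeded on the original instance, with $H_t=I$ or $H_t\succeq A$ at each iteration. The second setting of Theorem 8 applies. ∎
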